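# SoftDoubleMaxMinOver before Convergence: A Staircase with Its First Step at the Bayes Risk

Claude

*Autonomous unpublished manuscript*

keywords: early stopping, Support Vector Machine, soft margin, Bayes risk

***Abstract*—SoftDoubleMaxMinOver is a perceptron-like procedure which converges to the 2-norm soft margin Support Vector Machine (SVM). On noisy data its coefficients are typically still small integers when the number t of learning steps is of the order of the number N of patterns. It is determined what the procedure computes in this regime. For Matérn kernels, any input density, and large N, its rescaled functional margin is shown to converge to an integer staircase in t/N. The thresholds of the staircase are explicit and do not depend on the kernel. This yields the exact learning curve of the margin, which is a sawtooth. At the k-th threshold the rounded output is the posterior class probability quantized to k+1 levels. The first threshold is the Bayes risk. Hence, a one-line stopping rule ends the training after asymptotically at most N/2 steps with a Bayes consistent classifier, and the stopping time estimates the Bayes risk. For the first threshold a corresponding result is proved for every universal kernel and arbitrary input distributions.**

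## I. Introduction

Martinetz, Labusch, and Schneegaß [1] turned the MinOver algorithm of Krauth and Mézard [2] into a complete training procedure for the SVM. In each class their SoftDoubleMaxMinOver algorithm adds the worst pattern twice and removes one copy of the best stored pattern. They showed that on a fixed training set it converges to the 2-norm soft margin SVM as $\mathcal O(t^{-1})$.

Their experiments, however, take place in a different regime. On ten of their thirteen benchmarks the number of learning steps is smaller than the number of patterns. On *german*, for example, 200 steps on 700 patterns give the test error of a fully trained SVM. The average coefficient is then below one, and integers of this size cannot in general resolve the SVM multipliers. This raises the question of what the algorithm has computed at such a time, and how many steps it needs to obtain a good classifier.

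Existing convergence bounds do not answer this question. For related greedy procedures the relative deviation from the maximum margin $\Delta^*$ is of order $(R/\Delta^*)^2/t$, with $R$ as the radius of the data [3], [4]. For the soft margin on noisy data $(R/\Delta^*)^2$ is itself of order $N$ (see Lemma 8). Cotter, Shalev-Shwartz, and Srebro [5] analyze a batch perceptron which distributes real-valued slack, and they bound its error by the hinge loss of a reference classifier. Early stopping of first-order SVM solvers is studied by Apidopoulos et al. [6] for a fixed sample with corrupted labels, and by Hough and Vavasis [7] under geometric assumptions on the data. These results are bounds and do not identify the path of the learning process.

The statistical theory of exact SVM solutions is the work closest to ours. With $\eta$ as the posterior probability of the positive class, the 1-norm SVM estimates the sign of $2\eta-1$ [8], and the 2-norm SVM estimates $2\eta-1$ itself [9]. Steinwart showed that the $\nu$-SVM is nearly optimal if $\nu$ is chosen slightly above twice the Bayes risk, which has to be known or estimated [10]. For Gaussian kernels and suitable regularization he also showed that the fraction of support vectors tends to twice the Bayes risk for the 1-norm SVM, but to the probability of $0<\eta<1$ for the 2-norm SVM [11]. Bartlett and Tewari [12] showed that kinks of the loss function merge whole intervals of $\eta$ into one output value.

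In this paper, we determine the large sample limit of the learning process itself. We will see that the integer coefficients introduce kinks, although the loss function has none. The algorithm first finds the target of the 1-norm SVM, without being told the Bayes risk. It then passes through finer and finer quantizations of the target of the 2-norm SVM. The main difficulty is that the iterates are produced greedily, so that no optimality conditions are available for them.

In Section II we introduce the staircase and prove the convergence to it. In Section III we determine the classifier at each threshold. Section IV treats the first threshold for Gaussian and other universal kernels. Section V gives an example and returns to the benchmarks.

## II. The Staircase of SoftDoubleMaxMinOver

Let $(\mathbf x_i,y_i)\in\mathbb R^D\times\{-1,1\}$, $i=1,\dots,N$, be drawn independently from a distribution $P$ with input distribution $P_X$ and posterior $\eta(\mathbf x)=P(y=1\mid\mathbf x)$. The error probability of the classifier $\operatorname{sign}f$, with $\operatorname{sign}0=-1$, is denoted by $\mathcal R(f)$. Its minimum is the Bayes risk $\mathcal R^*=\mathbb E\min(\eta,1-\eta)$. We assume noisy data, $\mathcal R^*>0$, and will use the standard bound

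$$\mathcal R(f)-\mathcal R^*\le\int_{\{(2\eta-1)f\le0\}}|2\eta-1|\,dP_X .\tag{1}$$

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space with norm $\|\cdot\|$. Let $C>0$ be the hardness parameter. The state of the algorithm consists of coefficients $n_i\in\mathbb N_0$. We multiply the overlaps of [1] by $C$, which does not change any decision, and write

$$g=C\sum_{j=1}^Ny_jn_jK(\mathbf x_j,\cdot),\qquad h_i=y_ig(\mathbf x_i)+n_i .$$

Algorithm 1 lists the procedure. It is Algorithm 5 of [1], except that two quantities are recorded at each step. Ties are broken by any fixed rule.

**Algorithm 1** SoftDoubleMaxMinOver (at $t=0$ one sets max$^\pm$ = min$^\pm$).

```
n_i ← 0 for all i
for t = 0, 1, 2, ... do
    min± ← argmin { h_i : y_i = ±1 }
    max± ← argmax { h_i : y_i = ±1, n_i > 0 }
    σ_t ← h_{min+} + h_{min−}
    f_t ← g − (h_{min+} − h_{min−})/2
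    n_{min±} ← n_{min±} + 2
    n_{max±} ← n_{max±} − 1
end for
```

The function $f_t$ is $C$ times the decision function of [1], including its bias. We call $\sigma_t$ the *level*. After $t$ steps the coefficients of each class add up to $t$, and

$$y_if_t(\mathbf x_i)+n_i\ge\sigma_t/2\qquad\text{for all }i .\tag{2}$$

With $g_t$ as the value of $g$ after $t$ steps, we introduce the *energy*

$$E_t=\frac{\|g_t\|^2}{2C}+\sum_{i=1}^N\frac{n_i(n_i-1)}2 .$$

The margin $\Delta_t$ and the maximum margin $\Delta^*$ refer, as in [1], to the modified kernel $K(\mathbf x_i,\mathbf x_j)+\delta_{ij}/C$. For this kernel the weight vector has squared length $\|g_t\|^2/C^2+\sum_in_i^2/C=2(E_t+t)/C$. Hence, for $t\ge1$,

$$\Delta_t=\frac{\sigma_t}{2\sqrt{2C(E_t+t)}} .\tag{3}$$

To see where a staircase comes from, suppose that all patterns lie at one point, that a fraction $p$ of them is positive, and that each step simply adds the two worst patterns once. Then $g=0$ at all times, and each class is run through cyclically. After $t=\tau N$ steps the level is $\lfloor\tau/p\rfloor+\lfloor\tau/(1-p)\rfloor$. For general data one may hope that each small region behaves in this way, with all regions sharing one level. To prove this we have to exclude that the greedy choices use up the two classes in finely interlaced regions, which would let the level rise too early.

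### A. On the thresholds

*Notations:*

i) For $0<p<1$ we merge the sequences $p,2p,3p,\dots$ and $(1-p),2(1-p),3(1-p),\dots$ into one list $m_1(p)\le m_2(p)\le\dots$, keeping repetitions. For $p\in\{0,1\}$ we set $m_k(p)=0$.

ii) The *thresholds* are $\tau_k:=\mathbb E\,m_k(\eta(\mathbf x))$, $k\ge1$. In particular, $\tau_1=\mathcal R^*$.

iii) With $z_+=\max(z,0)$, the *staircase* and its integral are

$$\kappa(\tau):=\#\{k\ge1\mid\tau_k\le\tau\},\qquad U(\tau):=\int_0^\tau\kappa=\sum_{k\ge1}(\tau-\tau_k)_+ .$$

iv) The *quantized posterior* is $f_k^*(\mathbf x):=\lfloor(k+1)\eta(\mathbf x)\rfloor-k/2$.

v) We set $v:=\mathbb E\,\eta(1-\eta)>0$ and $\lambda:=1/(CN)$.

vi) A statement holds *w.h.p.* if its probability tends to one for $N\to\infty$. Limits of random quantities are limits in probability. Note that w.h.p. both classes are present.

Throughout Sections II and III we assume the following.

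- (A1) $P_X$ has a density.
- (A2) $\mathcal H$ is the Sobolev space $H^s(\mathbb R^D)$ for some $s>D/2$, with an equivalent norm.
- (A3) $C=C_N$ satisfies $C\to0$ and $CN\to\infty$.

Assumption (A2) holds for all Matérn kernels, for example for $\exp(-\|\mathbf x-\mathbf x'\|)$ [13]. Assumption (A3) says that the regularization parameter satisfies $\lambda\to0$ and $\lambda N\to\infty$. No smoothness of $\eta$ or of the density is required.

*Lemma 1:* Let $k\ge1$ and $p\in[0,1]$.

i) If $A^+,A^-\in\mathbb N_0$ and $A^++A^-\ge k$, then $\max\{A^+p,A^-(1-p)\}\ge m_k(p)$.

ii) Let $0<p<1$, $a^-=\lfloor(k+1)p\rfloor$, and $a^+=k-a^-$. The first $k$ entries of the list are $p,\dots,a^+p$ and $(1-p),\dots,a^-(1-p)$, and

$$m_{k+1}(p)=\min\{(a^++1)p,\ (a^-+1)(1-p)\}.$$

If $(k+1)p\notin\mathbb Z$, then $m_{k+1}(p)>m_k(p)$.

iii) It holds $\tau_k\ge kv$. In particular, $\kappa$ is finite.

*Proof:* The cases $p\in\{0,1\}$ are trivial. In i), at least $k$ entries do not exceed the maximum. In ii), the inequalities $a^-\le(k+1)p<a^-+1$ are equivalent to $a^-(1-p)\le(a^++1)p$ and $a^+p<(a^-+1)(1-p)$. Hence, none of the $k$ named entries exceeds any other entry. All these comparisons are strict if $(k+1)p\notin\mathbb Z$. For iii), at most $m/p+m/(1-p)$ entries are $\le m$, which gives $m_k(p)\ge kp(1-p)$. ■

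### B. On the energy

We bound the energy from both sides. The upper bound is a variant of the classical estimate of the length of the weight vector [2]. The additional observation is that the forgetting step pays for the second copy added one step earlier.

*Lemma 2:* For each $t\ge1$,

$$E_t\le\sum_{j<t}\sigma_j+(\sigma_{t-1})_++2+30Ct .$$

*Proof:* Let step $j$ change $n_i$ by $d_i$. Since $\sum_i|d_i|\le6$, the function $g$ changes by at most $6C$, in norm and therefore at each point. Expanding the energy gives

$$E_{j+1}-E_j\le\sum_i\Big(d_ih_i+\frac{d_i(d_i-1)}2\Big)+18C .$$

Consider one class. Let $\ell_j$ and $u_j$ be the overlaps of its patterns "min" and "max" at step $j$. Let $e_j=1$ if these two patterns differ and $e_j=0$ otherwise. In both cases the class contributes $c_j=2\ell_j-u_j+2e_j$ to the sum.

For $j\ge1$ the pattern "min" of step $j-1$ is stored, and its coefficient has just grown by $1+e_{j-1}$. Hence $u_j\ge\ell_{j-1}+1+e_{j-1}-6C$. With $e_j\le1$ we obtain

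$$c_j\le\ell_j+(\ell_j-\ell_{j-1})+(e_j-e_{j-1})+6C .$$

Since $c_0=\ell_0=e_0=0$, this yields $\sum_{j<t}c_j\le\sum_{j<t}\ell_j+\ell_{t-1}+1+6Ct$. Adding both classes concludes the proof. ■

The lower bound is weak duality for the piecewise linear loss

$$\phi(z):=\sum_{j\ge0}(z-j)_+,\qquad\mathcal L_k(u):=\mathbb E\,\phi\big(k/2-yu(\mathbf x)\big).$$

*Lemma 3:* Fix $k\in\mathbb N_0$, $u\in\mathcal H$, and $\varepsilon>0$. W.h.p., for all $t$,

$$\frac{E_t}N\ge k\frac tN-\mathcal L_k(u)-\lambda\|u\|^2+\frac\lambda4\|g_t\|^2-\varepsilon .\tag{4}$$

Further, $\inf_{u\in\mathcal H}\mathcal L_k(u)\le\tau_1+\dots+\tau_k$. Consequently, for fixed $\bar\tau,\varepsilon>0$, w.h.p. for all $t\le\bar\tau N$,

$$\frac{E_t}N\ge U(t/N)+\frac\lambda4\|g_t\|^2-\varepsilon .\tag{5}$$

*Proof:* For $n\in\mathbb N_0$ we have $nz-n(n-1)/2=\sum_{j=0}^{n-1}(z-j)\le\phi(z)$. We insert $z_i=k/2-y_iu(\mathbf x_i)$ and sum over $i$. With $\sum_in_i=2t$ this gives

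$$\frac{E_t}N\ge\frac\lambda2\|g_t\|^2-\lambda\langle g_t,u\rangle+k\frac tN-\frac1N\sum_i\phi(z_i).$$

Now (4) follows from $\langle g_t,u\rangle\le\|g_t\|^2/4+\|u\|^2$ and the law of large numbers.

If $0<\eta(\mathbf x)<1$, the conditional loss of $f_k^*$ at $\mathbf x$ is $\eta\phi(a^+)+(1-\eta)\phi(a^-)$. Since $\phi(a)=1+\dots+a$, Lemma 1 ii) shows that this equals $m_1(\eta)+\dots+m_k(\eta)$. For $\eta\in\{0,1\}$, and for $k=0$, the loss is zero. Hence $\mathcal L_k(f_k^*)=\tau_1+\dots+\tau_k$. The function $f_k^*$ is an $L^1(P_X)$-limit of uniformly bounded elements of $\mathcal H$, and $\phi$ is locally Lipschitz. This proves the bound on the infimum.

For (5) we fix a nearly optimal $u$ for each $k\le\kappa(\bar\tau)$, apply (4) with $k=\kappa(t/N)$, and use $\lambda\to0$. ■

### C. On the number of steps needed for a given level

We now show that the level cannot rise too early as long as $\lambda\|g_t\|^2$ is small. There is a length scale on which the coefficients of the two classes are balanced and, at the same time, $f_t$ is close to a polynomial. Polynomials of fixed degree cannot separate finely interlaced sets.

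We need two auxiliary facts. The first is a form of the Bramble–Hilbert lemma (cf. [14]). We set $q:=\lceil s\rceil$ and denote the volume of a set $B$ by $|B|$.

*Lemma 4:* There is a constant $c_0$ such that for each $g\in\mathcal H$ and each grid of cubes $B$ with side $\rho$ there are polynomials $\pi_B$ of degree less than $q$ with

$$\sum_B|B|\sup_B|g-\pi_B|^2\le c_0\,\rho^{2s}\|g\|^2 .$$

*Proof:* It suffices to prove this with $|g|_s^2=\int\|\omega\|^{2s}|\hat g(\omega)|^2d\omega$ in place of $\|g\|^2$. In this form the inequality is invariant under rescaling, so let $\rho=1$. Summing the Sobolev embedding over the unit cubes gives $\sum_B\sup_B|u|^2\le c\|u\|_{H^s}^2$ for all $u\in H^s$.

We split $g=g'+g''$ into the parts with frequencies $\|\omega\|\le1$ and $\|\omega\|>1$. The $H^s$-norms of $g''$ and of all derivatives of $g'$ of order $q$ are at most a constant times $|g|_s$. We choose $\pi_B$ as the Taylor polynomial of $g'$ of degree $q-1$ at the center of $B$. The summed embedding, applied to $g''$ and to the derivatives in the Taylor remainder, gives the claim. ■

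*Lemma 5:* For each $\theta>0$ there is an $L\in\mathbb N$ with the following property. If a cube is divided into $L^D$ equal subcubes, each nonzero polynomial of degree less than $q$ has a zero in at most $\theta L^D$ of them.

*Proof:* We may take the unit cube and polynomials $\pi$ with $\sup|\pi|=1$ on it. These form a compact set with a common Lipschitz constant. Hence, there is a $c>0$ such that $|\pi|\le c/L$ on each subcube which contains a zero. The volume of these subcubes is at most $\int_{[0,1]^D}(2-L|\pi|/c)_+$. This integral is continuous in $\pi$. It decreases to zero for $L\to\infty$, since the zero set of $\pi$ has volume zero. By Dini's theorem the convergence is uniform. ■

For $J\in\mathbb N$ let $[z]_J:=\min\{J,\lceil z\rceil_+\}$, which is the number of $j\in\{0,\dots,J-1\}$ with $j<z$. For $\delta>0$ we introduce

$$M_t^\delta:=\max\Big\{\eta\,\big[\tfrac{\sigma_t}2-f_t-\delta\big]_J,\ (1-\eta)\,\big[\tfrac{\sigma_t}2+f_t-\delta\big]_J\Big\}.$$

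By (2), the two brackets bound the coefficients of positive and of negative patterns from below.

*Lemma 6:* For each $J\in\mathbb N$ and $\gamma>0$ there is a constant $c>0$ such that for each fixed $\varepsilon>0$ the following holds w.h.p. All $t$ with $\lambda\|g_t\|^2\le\varepsilon$ satisfy

$$\int M_t^{c\varepsilon}\,dP_X\le\frac tN+\gamma .$$

It will be essential that $c$ does not depend on $\varepsilon$.

*Proof:* We may assume $\gamma<1$ and set $\gamma'=\gamma/(5J)$. Let $\mu$ be the density of $P_X$, and let $\mu^+=\eta\mu$ and $\mu^-=(1-\eta)\mu$. Independently of $\varepsilon$ we choose

- a cube $\Omega$ with $P_X(\Omega)\ge1-\gamma'$,
- a $\theta>0$ such that sets of volume at most $(2J+1)\theta|\Omega|$ have probability at most $\gamma'$,
- the number $L$ of Lemma 5 for this $\theta$,
- a smooth function $0\le\chi\le1$, supported in the open unit cube, with $\int\chi\ge1-\gamma'$.

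If $\Omega$ is divided into cubes $Q$ with side $r\le1$, let $\chi_Q$ be the copy of $\chi$ scaled to $Q$. We will use test functions $\psi=\sum_Qe_Q\chi_Q$ with $e_Q\in\{-1,0,1\}$. Their $L^2$-norm is bounded and their $H^q$-norm is $\mathcal O(r^{-q})$. Hölder's inequality for the Fourier transform then gives $\|\psi\|\le c_1r^{-s}$, with $c_1$ independent of $r$ and of the $e_Q$.

i) *The length scale.* Let $r_0=(c_1\sqrt{\lambda\varepsilon}/\gamma')^{1/s}$, which tends to zero. For large $N$ we divide $\Omega$ into coarse cubes $B$ with side $Lr$, where $r_0\le r\le2r_0$. Each of them is divided into $L^D$ fine cubes $Q$ with side $r$. These cubes do not depend on the sample. If $\lambda\|g_t\|^2\le\varepsilon$, each test function satisfies

$$\Big|\frac1N\sum_iy_in_i\psi(\mathbf x_i)\Big|=\lambda|\langle g_t,\psi\rangle|\le\sqrt{\lambda\varepsilon}\,c_1r^{-s}\le\gamma' .\tag{6}$$

ii) *The sample.* Let $\hat\mu^\pm$ be the function with the value $(N|Q|)^{-1}\sum_{y_i=\pm1}\chi_Q(\mathbf x_i)$ on $Q$. We claim that w.h.p.

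$$\int_\Omega\big(|\hat\mu^+-\mu^+|+|\hat\mu^--\mu^-|\big)\le2\gamma' .\tag{7}$$

Since $D<2s$ and $\lambda N\to\infty$, we have $Nr^D\to\infty$. Therefore

$$\mathbb E\int_\Omega|\hat\mu^\pm-\mathbb E\hat\mu^\pm|\le\sum_Q\sqrt{P_X(Q)/N}\le\sqrt{|\Omega|/(Nr^D)}\to0 .$$

Further, $\mathbb E\hat\mu^\pm\to(\int\chi)\mu^\pm$ in $L^1(\Omega)$. This is clear for continuous $\mu^\pm$, and it follows in general because $\mu^\pm\mapsto\mathbb E\hat\mu^\pm$ is an $L^1$-contraction. This proves (7). The rest of the argument is deterministic. We assume (7), take any $t$ with $\lambda\|g_t\|^2\le\varepsilon$, and set $\delta=c\varepsilon$.

iii) *The good cubes.* Since $f_t-g_t$ is constant, Lemma 4 provides polynomials with

$$\sum_B|B|\sup_B|f_t-\pi_B|^2\le c_0(2Lr_0)^{2s}\frac\varepsilon\lambda=c_2\varepsilon^2,\qquad c_2:=c_0(2L)^{2s}(c_1/\gamma')^2 .$$

We choose $c$ by $4c_2/c^2=\theta|\Omega|$. Then the coarse cubes with $\sup_B|f_t-\pi_B|>\delta/2$ have total volume at most $\theta|\Omega|$, and we discard them. On the others we define $A^\pm=[\sigma_t/2\mp\pi_B-\delta/2]_J$, so that

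$$[\sigma_t/2\mp f_t-\delta]_J\le A^\pm\le[\sigma_t/2\mp f_t]_J .\tag{8}$$

Since the $n_i$ are nonnegative integers, (2) and (8) give $n_i\ge A^\pm(\mathbf x_i)$ for the patterns with $y_i=\pm1$ in these cubes.

On a coarse cube, $A^+$ and $A^-$ are determined by the signs of $2J$ polynomials. By Lemma 5 both are constant on each fine cube, except for a fraction of at most $2J\theta$, which we discard as well. Let $G$ be the union of the remaining fine cubes. Then $|\Omega\setminus G|\le(2J+1)\theta|\Omega|$ and, hence, $P_X(G)\ge1-2\gamma'$.

iv) *The test function.* For $Q\subseteq G$ we choose $e_Q=1$ if $A^+\hat\mu^+\ge A^-\hat\mu^-$ on $Q$, and $e_Q=-1$ otherwise. For all other $Q$ we choose $e_Q=0$. The number $(1+y_i\psi(\mathbf x_i))/2$ is never negative, and it is at least $\chi_Q(\mathbf x_i)$ if $\mathbf x_i\in Q$ and $y_i=e_Q$. With (6), (7), and (8) we obtain

$$\begin{aligned}\frac tN+\frac{\gamma'}2&\ge\frac1N\sum_in_i\,\frac{1+y_i\psi(\mathbf x_i)}2\\&\ge\int_G\max\{A^+\hat\mu^+,A^-\hat\mu^-\}\\&\ge\int_G\max\{A^+\mu^+,A^-\mu^-\}-2J\gamma'\\&\ge\int M_t^\delta\,dP_X-4J\gamma' .\end{aligned}$$

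Since $5J\gamma'=\gamma$, this concludes the proof. ■

If $0\le k<J$ and $\sigma_t>k+2\delta$, the two brackets in $M_t^\delta$ add up to at least $k+1$. Indeed, either one of them equals $J$, or each is at least its argument. By Lemma 1 i),

$$\sigma_t>k+2\delta\quad\Longrightarrow\quad M_t^\delta\ge m_{k+1}(\eta)\ \text{ everywhere}.\tag{9}$$

Hence, with the constant $c$ of Lemma 6 for $J=k+1$ and $\gamma$, w.h.p. all $t<(\tau_{k+1}-\gamma)N$ satisfy

$$\lambda\|g_t\|^2\le\varepsilon\quad\Longrightarrow\quad\sigma_t\le k+2c\varepsilon .\tag{10}$$

### D. On the convergence to the staircase

By Lemmata 2 and 3, $\lambda\|g_t\|^2$ is controlled by the accumulated excess of the level over the staircase. By (10), the excess is in turn controlled linearly by $\lambda\|g_t\|^2$. This allows an argument of Gronwall type for

$$S(\tau):=\frac1N\sum_{0\le j<\tau N}\big(\sigma_j-\kappa(j/N)\big)_+ .$$

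*Lemma 7:* For each $\bar\tau>0$,

$$S(\bar\tau)\to0,\qquad\max_{t\le\bar\tau N}\lambda\|g_t\|^2\to0,\qquad\max_{t\le\bar\tau N}|E_t/N-U(t/N)|\to0 .$$

*Proof:* Since $\kappa$ is nondecreasing, $\frac1N\sum_{j<t}\kappa(j/N)\le U(t/N)$. Lemma 2 therefore gives, for $t\le\bar\tau N$,

$$\frac{E_t}N\le U(t/N)+2S(t/N)+\frac{\kappa(\bar\tau)+2}N+30C\bar\tau .\tag{11}$$

By (5) and (11), the first claim implies the other two. They also show that for fixed $\varepsilon>0$, w.h.p. for all $t\le\bar\tau N$,

$$\lambda\|g_t\|^2\le8S(t/N)+\varepsilon/5 .\tag{12}$$

The $\tau\ge0$ with $S(\tau)\to0$ form an interval which contains zero. Let us assume that its supremum $\tau^\circ$ is finite. We set $k=\kappa(\tau^\circ)$ and $\gamma=(\tau_{k+1}-\tau^\circ)/2>0$, take $c$ from (10), and set $\beta=\min\{\gamma,1/(100c)\}$.

Now fix $\varepsilon>0$. By (10) and (12), w.h.p. all $t<(\tau^\circ+\beta)N$ satisfy

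$$S(t/N)\le\varepsilon/10\quad\Longrightarrow\quad\sigma_t\le k+2c\varepsilon .\tag{13}$$

Let $\tau'=\big(\tau^\circ-\min\{\beta,\varepsilon/(100(k+1))\}\big)_+$. Then w.h.p. $S(\tau')\le\varepsilon/100$.

We proceed by induction over $t$ from $\lceil\tau'N\rceil$ to $\lceil(\tau^\circ+\beta)N\rceil$. Suppose that $\sigma_j\le k+2c\varepsilon$ for $\tau'N\le j<t$. The corresponding terms of $S$ are at most $k+2c\varepsilon$ for $j<\tau^\circ N$, and at most $2c\varepsilon$ for $j\ge\tau^\circ N$. Hence, for large $N$,

$$S(t/N)\le\frac\varepsilon{100}+k(\tau^\circ-\tau')+4c\varepsilon\beta+\mathcal O(1/N)\le\frac{6\varepsilon}{100}+\mathcal O(1/N)\le\frac\varepsilon{10},$$

and (13) continues the induction. At its end we have $S(\tau^\circ+\beta)\le\varepsilon/10$ w.h.p. Since $\beta$ does not depend on $\varepsilon$, it follows that $S(\tau^\circ+\beta)\to0$, which is a contradiction. ■

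It remains to determine the maximum margin.

*Lemma 8:* It holds $4CN(\Delta^*)^2\to1/v$.

*Proof:* For the modified kernel, $2\Delta^*$ is the distance between the convex hulls of the two classes. With $w_\alpha=\sum_iy_i\alpha_iK(\mathbf x_i,\cdot)$ this reads

$$4CN(\Delta^*)^2=\min_\alpha\Big(\|w_\alpha\|^2/\lambda+N\sum_i\alpha_i^2\Big),$$

where $\alpha_i\ge0$ and the $\alpha_i$ of each class add up to one.

For the upper bound let $\xi_i=1-\eta(\mathbf x_i)$ if $y_i=1$, and $\xi_i=\eta(\mathbf x_i)$ if $y_i=-1$. We choose $\alpha_i$ proportional to $\xi_i$ within each class. The two means $\frac1N\sum_{y_i=\pm1}\xi_i$ have expectation $v$. The two means $\frac1N\sum_{y_i=\pm1}\xi_iK(\mathbf x_i,\cdot)$ have the common expectation $\mathbb E[\eta(1-\eta)K(\mathbf x,\cdot)]$. All four have variance at most $1/N$. Hence $\|w_\alpha\|^2$ is of order $1/N$ in probability, and $\|w_\alpha\|^2/\lambda\to0$. Since $\mathbb E\xi_i^2=v$, we also have $N\sum_i\alpha_i^2\to1/v$.

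For the lower bound fix $u\in\mathcal H$ and set $z_i=(1-y_iu(\mathbf x_i))/(2v)$. By $N\alpha_i^2\ge2\alpha_iz_i-z_i^2/N$, the objective is at least

$$\frac{\|w_\alpha\|^2}\lambda+\frac{2-\langle w_\alpha,u\rangle}v-\frac1N\sum_iz_i^2\ \ge\ \frac2v-\frac{\lambda\|u\|^2}{4v^2}-\frac1N\sum_iz_i^2 .$$

The right side tends to $2/v-\mathbb E(1-yu)^2/(4v^2)$. If $u$ approaches $2\eta-1$ in $L^2(P_X)$, this value approaches $1/v$. ■

*Theorem 1:* Assume (A1)–(A3) and fix $\bar\tau,\varepsilon>0$. W.h.p., all but at most $\varepsilon N$ of the steps $1\le t<\bar\tau N$ satisfy, with $\tau=t/N$,

$$|\sigma_t-\kappa(\tau)|\le\varepsilon\qquad\text{and}\qquad\left|\frac{\Delta_t}{\Delta^*}-\kappa(\tau)\sqrt{\frac v{2(\tau+U(\tau))}}\,\right|\le\varepsilon .$$

*Proof:* Let $\bar t=\lceil\bar\tau N\rceil$. Lemma 2 gives

$$\frac1N\sum_{j<\bar t}\big(\sigma_j-\kappa(j/N)\big)\ge\frac{E_{\bar t}}N-U(\bar t/N)-S(\bar\tau)-o(1).$$

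By Lemma 7 the right side tends to zero, and so does the contribution $S(\bar\tau)$ of the positive terms on the left. Hence $\frac1N\sum_{j<\bar t}|\sigma_j-\kappa(j/N)|\to0$, which proves the first claim. From (3) we obtain

$$\frac{\Delta_t}{\Delta^*}=\frac{\sigma_t}{\sqrt{4CN(\Delta^*)^2}\,\sqrt{2(E_t/N+\tau)}} .$$

After discarding the first $\varepsilon N/2$ steps, $\tau$ is bounded away from zero. The second claim then follows from the first, applied with a smaller tolerance, and from Lemmata 7 and 8. ■

*Remark 1:* Neither the kernel nor $C$ appears in the limit. The limiting margin is zero before $\tau=\mathcal R^*$, jumps up at each threshold, and strictly decreases between two thresholds.

*Remark 2:* Without forgetting, i.e., if each step only adds the two worst patterns once, Lemma 2 holds with $c_j=\ell_j$. All results of this paper remain valid. On this time scale forgetting does not move the thresholds.

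## III. Stopping SoftDoubleMaxMinOver at a Threshold

The level is available at each step at no cost. For $k\in\mathbb N$ and $0<\vartheta<1$ we stop Algorithm 1 at

$$T:=\min\{t\mid\sigma_t\ge k-\vartheta\}$$

and return $f_T$. This rule needs neither knowledge of $P$ nor a validation set.

*Theorem 2:* Under (A1)–(A3) the following holds.

i) $T/N\to\tau_k$.

ii) For each $\delta>0$,

$$P_X\big\{\mathbf x\ \big|\ (k+1)\eta(\mathbf x)\notin\mathbb Z,\ \ |f_T(\mathbf x)-f_k^*(\mathbf x)|>\vartheta/2+\delta\big\}\to0 .$$

iii) If $k$ is odd, then $\mathcal R(f_T)\to\mathcal R^*$. More generally, for odd $k$ and fixed $\bar\tau,\gamma>0$, w.h.p. all $t\le\bar\tau N$ with $\sigma_t\ge k-\vartheta$ satisfy

$$\mathcal R(f_t)-\mathcal R^*\le t/N-\tau_k+\gamma .$$

*Proof:* Fix $\gamma>0$. We apply (10) with $k-1$ in place of $k$ and with $2c\varepsilon<1-\vartheta$. Together with Lemma 7 this shows that w.h.p. $T\ge(\tau_k-\gamma)N$. Since $\kappa(\tau)\ge k$ for $\tau\ge\tau_k$, Theorem 1 shows that w.h.p. $T\le(\tau_k+\gamma)N$. This proves i).

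For the other claims we may assume $\delta<(1-\vartheta)/2$. We set $J=k+1$ and combine Lemma 7 with Lemma 6 for $\varepsilon=\delta/c$. W.h.p., for all $t\le\bar\tau N$,

$$\int\big(M_t^\delta-m_k(\eta)\big)\,dP_X\le t/N-\tau_k+\gamma .\tag{14}$$

Let $\sigma_t\ge k-\vartheta$. Then $\sigma_t>k-1+2\delta$, and by (9) the integrand is nonnegative.

For ii) let $0<\eta(\mathbf x)<1$ and take $a^\pm$ from Lemma 1, so that $f_k^*=k/2-a^+=a^--k/2$. If $f_t<f_k^*-\vartheta/2-\delta$, then $\sigma_t/2-f_t-\delta>a^+$ and $M_t^\delta\ge(a^++1)\eta$. If $f_t>f_k^*+\vartheta/2+\delta$, then in the same way $M_t^\delta\ge(a^-+1)(1-\eta)$. In both cases $M_t^\delta\ge m_{k+1}(\eta)$.

By i) and (14), the integral of $m_{k+1}(\eta)-m_k(\eta)$ over the set in ii) tends to zero. This function does not depend on $N$ and is positive wherever $(k+1)\eta\notin\mathbb Z$. Hence, the probability of the set tends to zero.

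For iii) let $k=2j-1$. If $\eta>1/2$ and $f_t\le0$, then $\sigma_t/2-f_t-\delta>j-1$ and $M_t^\delta\ge j\eta$. By Lemma 1 i), $m_k(\eta)\le\max\{(j-1)\eta,j(1-\eta)\}$. Therefore

$$M_t^\delta-m_k(\eta)\ge\min\{\eta,\ j(2\eta-1)\}\ge2\eta-1 .$$

The case $\eta<1/2$ and $f_t\ge0$ is symmetric. Now (1) and (14) give the stated bound, and i) gives the consistency. ■

Since $\vartheta/2<1/2$, claim ii) has a simple reading. Where $(k+1)\eta$ is not an integer, rounding $f_T+k/2$ to the nearest integer recovers $\lfloor(k+1)\eta\rfloor$, up to a set of vanishing probability. For large $k$ the function $2f_k^*/k$ approaches $2\eta-1$, the target of the 2-norm SVM.

The case $k=1$ is of particular interest. The rule "stop as soon as $\sigma_t\ge1/2$" is Bayes consistent, and $T/N\to\mathcal R^*\le1/2$. At most $2T=(2\mathcal R^*+o(1))N$ patterns are stored, and $f_1^*=\frac12\operatorname{sign}(2\eta-1)$ wherever $2\eta\notin\mathbb Z$. These are the sparsity [11] and the target [8] associated with the 1-norm SVM, although the algorithm was designed for the 2-norm problem.

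## IV. Gaussian and Other Universal Kernels

The proof of Lemma 6 uses the scaling of Sobolev norms and does not apply to Gaussian kernels. For the first threshold and fixed $\lambda$ it can be replaced by a compactness argument, in which the current classifier is compared with the coefficients of an earlier step.

In this section we drop (A1)–(A3). The inputs lie in a compact set $X$, with an arbitrary distribution. The kernel is continuous and universal, i.e., $\mathcal H$ is dense in the continuous functions on $X$. Gaussian kernels have this property [15]. We fix $\lambda>0$ and set $C=1/(\lambda N)$.

Lemma 2, inequality (4), and the bound $\inf_u\mathcal L_1(u)\le\mathcal R^*$ hold with unchanged proofs. Since also $\mathcal L_1(u)\ge\mathbb E(1/2-yu)_+\ge\mathcal R^*$, the approximation error

$$\Gamma(\lambda):=\inf_{u\in\mathcal H}\big(\mathcal L_1(u)+\lambda\|u\|^2\big)-\mathcal R^*$$

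is nonnegative and tends to zero for $\lambda\to0$. We call $\tau\ge0$ *quiet* if $\max_{t<\tau N}(\sigma_t)_+\to0$. In particular, $\tau=0$ is quiet.

*Lemma 9:* Let $\tau$ be quiet and fix $\delta,\gamma,\bar\tau>0$. W.h.p., all $t$ with $\tau N\le t\le\bar\tau N$ and $\sigma_t\ge\delta$ satisfy

$$\mathcal R^*+\tfrac12\big(\mathcal R(f_t)-\mathcal R^*\big)\le\tau+4(t/N-\tau)+\gamma .$$

*Proof:* Let $t_0=\lceil\tau N\rceil$, and let $n_i^0$ be the coefficients after $t_0$ steps. By Lemma 2, $\frac\lambda2\|g_{t_0}\|^2\le E_{t_0}/N\to0$.

Let $\psi$ be the function $-2f_t/\delta$, clipped to $[-1,1]$. If $n_i=0$ at step $t$, then $1+y_i\psi(\mathbf x_i)=0$ by (2). One step changes the coefficients by at most six in total. Hence

$$\frac1N\sum_i\frac{1+y_i\psi(\mathbf x_i)}2\le\frac1N\sum_in_i\frac{1+y_i\psi(\mathbf x_i)}2\le\frac tN+3\,\frac{t-t_0}N+\frac1{2N}\sum_in_i^0y_i\psi(\mathbf x_i).\tag{15}$$

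We have $\|g_t\|\le2Ct\le2\bar\tau/\lambda$. Thus all possible $\psi$ belong to one bounded equicontinuous family, which does not depend on $N$. By the Arzelà–Ascoli theorem and universality, this family can be approximated uniformly, to any accuracy, by finitely many $u\in\mathcal H$.

For each such $u$ in place of $\psi$, the last term of (15) equals $\frac\lambda2\langle g_{t_0},u\rangle$ and tends to zero, and the law of large numbers applies to the left side. Since $\sum_in_i^0/N$ is bounded, both limits hold uniformly over the family. The limit of the left side is

$$\mathbb E\,\frac{1+y\psi}2=\mathcal R^*+\int\frac{|2\eta-1|+(2\eta-1)\psi}2\,dP_X .$$

The integrand is nonnegative, and it is at least $|2\eta-1|/2$ where $(2\eta-1)f_t\le0$. Inequality (1) concludes the proof. ■

*Theorem 3:* In the setting of this section let $T$ be the first step with $\sigma_t\ge1/2$. For each $\varepsilon>0$, w.h.p.

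$$\mathcal R^*-\varepsilon\le T/N\le\mathcal R^*+2\Gamma(\lambda)+\varepsilon\qquad\text{and}\qquad\mathcal R(f_T)\le\mathcal R^*+16\Gamma(\lambda)+\varepsilon .$$

*Proof:* Let $\tau<\mathcal R^*$ be quiet. For $t/N<\tau+(\mathcal R^*-\tau)/5$ and small $\gamma$, the right side in Lemma 9 is less than $\mathcal R^*$. Hence, for each $\delta>0$, w.h.p. none of these steps has $\sigma_t\ge\delta$. This means that $\tau+(\mathcal R^*-\tau)/5$ is quiet. Iterating from zero, we see that each $\tau<\mathcal R^*$ is quiet. This gives the lower bound on $T$.

Fix such a $\tau$ and a small $\gamma>0$. Let $\bar\tau=2+2\Gamma(\lambda)$ and $t=\min\{T,\lfloor\bar\tau N\rfloor\}$. All steps before $t$ have a level below $1/2$. By (4) with $k=1$ and by Lemma 2, w.h.p.

$$\frac tN-\mathcal R^*-\Gamma(\lambda)-\gamma\le\frac{E_t}N\le\frac12\Big(\frac tN-\tau\Big)+\gamma .$$

Hence $t/N\le2\mathcal R^*-\tau+2\Gamma(\lambda)+4\gamma$, and in particular $t=T$. Choosing $\tau$ close to $\mathcal R^*$ and $\gamma$ small gives the upper bound on $T$. Lemma 9 with $\delta=1/2$ then gives the bound on the risk. ■

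## V. An Example and the Benchmark Problems

Suppose that the labels of any deterministic rule are flipped with probability $0.2$. Then $v=0.16$, and the thresholds are $0.2,\,0.4,\,0.6,\,0.8,\,0.8,\,1.0,\dots$. Table I evaluates the formula of Theorem 1. After about $0.2N$ steps the classifier is asymptotically optimal, although the margin reaches only 63% of its maximum. At $0.8N$ steps the limiting margin attains the maximum, and further training lowers it again.

| $t/N$ | Level | $\Delta_t/\Delta^*$ at the start | $\Delta_t/\Delta^*$ at the end |
|---|---|---|---|
| 0 to 0.2 | 0 | 0 | 0 |
| 0.2 to 0.4 | 1 | 0.63 | 0.37 |
| 0.4 to 0.6 | 2 | 0.73 | 0.52 |
| 0.6 to 0.8 | 3 | 0.77 | 0.60 |
| 0.8 to 1.0 | 5 | 1.00 | 0.79 |

TABLE I. Limiting level and relative margin for 20% label noise.

On all thirteen benchmarks of [1] the ratio $t/N$ exceeds the reported test error. The closest case is *german*, with $t/N=0.29$ and an error of $0.24$. This is compatible with a first threshold at the Bayes risk. It is not a test of the theorems, since the samples are small and the values of $C$ are not reported.

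## VI. Conclusions

We determined the behaviour of SoftDoubleMaxMinOver on noisy data for a number of steps proportional to the sample size. For Matérn kernels the level converges to an explicit integer staircase, and the margin follows an explicit sawtooth. At the $k$-th threshold the algorithm provides the posterior probability quantized to $k+1$ levels. Stopping at the first threshold takes $(\mathcal R^*+o(1))N$ steps and is Bayes consistent. For arbitrary universal kernels this last statement holds up to the approximation error.

Some questions remain open. We have given no rates in $N$, and for Gaussian kernels we have treated only the first threshold. For even $k$ the quantized posterior vanishes on the band $|\eta-1/2|<1/(2k+2)$, and our results do not determine the sign of the classifier there.
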